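\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\lo}{\underline{\Lambda}}
\newcommand{\up}{\overline{\Lambda}}
\newcommand{\eps}{\varepsilon}

\title{How Much Speed Does Divergence Buy?\\ The Sharp Trade-Off for Learned Step-Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The PAC-Bayesian framework of Sucker, Fadili and Ochs lets a learned optimizer diverge on some instances in exchange for speed on the others. We determine how much speed this exchange can guarantee when step-sizes and momentum coefficients are learned. Consider smooth and strongly convex problems in dimension $n$ with condition number $\kappa$, and require success with probability $p$. For the least favourable distribution, the classical complexity $\sqrt\kappa$ is replaced by $\kappa^{p^{1/n}/2+o(1)}$. We also identify the next term. For $n\ge2$ it is a factor $\exp((c+o(1))\sqrt{\log\kappa\log\log\kappa})$ with an explicit sharp constant $c$. For $n=1$ it is a power of $\log\kappa$ whose exponent jumps at every rational $p$. An unbounded speed-up can be guaranteed if and only if $n=o(\log\kappa)$. The lower bounds hold on quadratics and for finite horizons. They are matched by gradient descent with step-sizes from an explicit prior that does not depend on the distribution.
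\end{abstract}

\section{Introduction}

A worst-case analysis protects every instance of a problem class, however rare. \citet{SFO} propose to give up part of this protection. They learn an algorithm from sampled instances, require it to reach a sublevel set of the loss only with a prescribed probability $p$, and certify its performance on that event by a PAC-Bayesian bound. Their motivating example is a scalar quadratic whose curvature is $1$ with probability $0.99$ and $100$ otherwise. A step-size that ignores the rare curvature solves all remaining instances in one iteration.

This distribution is as favourable as possible. The PAC-Bayesian bound applies to general distributions, but it only compares the risk with its empirical counterpart, and it presupposes that hyperparameters with the required success probability exist. This leaves a first question:
\begin{center}
\emph{How much speed is gained for every distribution of problems,\\ if the algorithm only has to succeed with probability $p$?}
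\end{center}
We answer it for algorithms whose hyperparameters are the coefficients of a first-order method. This includes all schedules of step-sizes and momentum parameters, with unlimited memory. The worst-case benchmark on quadratics is the Chebyshev method, which needs about $\sqrt\kappa\log(1/\eps)$ iterations. The following is an informal version of Theorem~\ref{thm:main}.

\begin{theorem}[Informal]
Fix $n$ and $p\in(0,1)$, and put $q=p^{1/n}$. For the least favourable distribution, the best coefficients reach accuracy $\eps$ with probability $p$ after order $C\log(1/\eps)$ iterations, where
\[
C=\begin{cases}
\kappa^{q/2}\exp\Bigl(\bigl((1-q)\sqrt{(n-1)q/2}+o(1)\bigr)\sqrt{\log\kappa\,\log\log\kappa}\Bigr),& n\ge2,\\[4pt]
\kappa^{p/2}(\log\kappa)^{p-\tau(p)+o(1)},& n=1.
\end{cases}
\]
Here $\tau$ is Thomae's function: $\tau(a/b)=1/b$ for a reduced fraction, and $\tau(p)=0$ for irrational $p$.
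\end{theorem}

Thus, in fixed dimension, tolerating divergence improves the \emph{exponent} of $\kappa$ for every distribution, even one without outliers. In dimension of order $\log\kappa$ or more, it guarantees at most a constant factor.

The proof works on the logarithmic curvature axis $[0,\log\kappa]$. Converging on a subset $E$ of this axis costs about $e^{|E|/2}$ iterations, multiplied by the lengths of the gaps of $E$. The learner has to capture $n$ random points with a cheap set. The measure of the set gives the exponent $q/2$, and its gaps give the finer terms. Since the best set depends on the unknown distribution, there is a second question:
\begin{center}
\emph{Can the optimal trade-off be learned from few instances?}
\end{center}
Our upper bounds come from random sets that do not depend on the distribution, so they serve directly as priors. On quadratics, the number of instances needed to select a schedule from such a prior is independent of $\kappa$, $n$ and $\eps$ (Corollary~\ref{cor:learn}).

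\subsection{Related Work}

\subsubsection{Learned Coefficients with Guarantees}
The trade-off between convergence probability and speed is formulated by \citet{SO} and developed by \citet{SFO}. Learning the coefficients of a first-order method is also the approach of \citet{SS}, who certify the result on validation data, and of \citet{RPS}, who use a distributionally robust objective. These works certify the outcome of training. \textit{We determine the best outcome that can be promised before the distribution is known.}

\subsubsection{Worst-Case, Average-Case and Quantile Bounds}
Chebyshev step-sizes go back to \citet{Young}. The lower bound $\sqrt\kappa$ for general first-order methods needs a dimension that grows with the horizon \citep{Nesterov}. For predetermined coefficients, \citet{AS} prove it without this requirement. \citet{PS} study the expected loss on random quadratics, and \citet{SP} show that its optimal asymptotic rate is still the worst-case one when the spectral density is positive on the whole interval. An expectation is sensitive to rare divergence, so these results do not bound quantiles. The quantile lower bounds of \citet{MVS} concern sampling and oracle noise. \textit{To our knowledge, the dependence of the exponent of $\kappa$ on the success probability has not been determined before.}

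\subsubsection{Spectra with Gaps}
Polynomial methods benefit from clustered eigenvalues \citep{AL,DTT}, and cyclical step-sizes realize this benefit \citep{Goujaud}. Technically closest to us are \citet{Kelner}. For prescribed bands with condition numbers $\kappa_j\ge2$, they prove a lower bound of order $\prod_j\sqrt{\kappa_j}$ times the product of the logarithmic gaps. They match it up to logarithmic factors for a fixed number of bands. Our Lemmas~\ref{lem:lower} and~\ref{lem:upper} have the same shape. The first has to allow arbitrarily many, arbitrarily short bands. It uses the differential inequality method of \citet{Carleman}, and its factor $e^{|E|/2}$ goes back to \citet{Beurling}. Proposition~\ref{prop:exact} adapts the interpolation proof of the Remez inequality \citep[see][]{Bojanov}. \textit{In our problem the bands are chosen by the learner against an adversarial distribution, and our contribution is the solution of this game.}

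\medskip
Section~\ref{sec:setup} fixes the setting and states the main theorem. Section~\ref{sec:general} reduces it to a problem about subsets of an interval. Section~\ref{sec:lower} constructs the hard distributions, and Section~\ref{sec:upper} the matching priors.

\section{Problem Setup \& Assumptions}\label{sec:setup}

\subsection{Notation}
Throughout, $\kappa>1$, $T:=\log\kappa$ and $q:=p^{1/n}$. Lebesgue measure is written $|\cdot|$, and $\cE$ is the family of non-empty finite unions of closed intervals in $[0,T]$, where single points count as intervals. The Chebyshev polynomial of degree $K$ is $\mathsf T_K$. The Chebyshev rate for condition number $e^t$ is
\[
\chi(t):=\log\frac{e^{t/2}+1}{e^{t/2}-1},\qquad\text{so that}\qquad \mathsf T_K\Bigl(\frac{e^t+1}{e^t-1}\Bigr)=\cosh(K\chi(t)).
\]
Asymptotic notation refers to $\kappa\to\infty$, with $n$ and $p$ fixed unless stated otherwise.

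\subsection{Main Assumptions and Definitions}

\begin{assumption}\label{ass}
A \emph{problem} consists of a random parameter $\theta$ and a jointly measurable loss $\ell(x,\theta)$, $x\in\R^n$. Each $\ell(\cdot,\theta)$ is twice continuously differentiable, satisfies $I\preceq\nabla^2\ell\preceq\kappa I$, and has minimal value $0$. The starting point is $x^{(0)}=0$.
\end{assumption}

\begin{definition}
The $K$-step algorithm with real hyperparameters $h=(h_{k,j})_{0\le j<k\le K}$ is
\begin{equation}\label{eq:alg}
x^{(k)}=x^{(k-1)}-\sum_{j<k}h_{k,j}\nabla\ell(x^{(j)},\theta),\qquad k=1,\dots,K.
\end{equation}
Its \emph{sublevel probability} at accuracy $\eps\in(0,1)$ is $\rho(h,\eps):=\prob\{\ell(x^{(K)},\theta)\le\eps\,\ell(x^{(0)},\theta)\}$.
\end{definition}

This is the sublevel probability of \citet{SFO} for the threshold $\eps\,\ell(x^{(0)},\theta)$. The hyperparameters may depend in any way on $K$ and on the distribution. Drawing them from a posterior only averages $\rho$, so our lower bounds cover randomized hyperparameters as well.

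\begin{definition}
For a given problem, a rate $\gamma>0$ is \emph{attainable with probability $p$} if
\[
\liminf_{K\to\infty}\ \sup_{h}\ \rho(h,e^{-2\gamma K})\ge p,
\]
where $h$ ranges over the $K$-step algorithms. Let $\Gamma(p)$ be the supremum of these rates. The \emph{guaranteed complexity} $C_n(p,\kappa)$ is the supremum of $1/\Gamma(p)$ over all problems that satisfy Assumption~\ref{ass}.
\end{definition}

The Chebyshev benchmark for this quantity is $1/\chi(T)\sim\sqrt\kappa/2$.

\begin{theorem}\label{thm:main}
Let $p\in(0,1)$.
\begin{itemize}
\item[(i)] For all $n\ge1$ and $\kappa>1$, with $g:=(1-p)T/n$,
\[
\tfrac12(\kappa^{q/2}-1)\le\frac1{\chi(qT)}\le C_n(p,\kappa)\le90(1+g)e^{-g/2}\sqrt\kappa .
\]
In particular, if $n$ varies with $\kappa$, then $C_n(p,\kappa)=o(\sqrt\kappa)$ if and only if $n=o(\log\kappa)$.
\item[(ii)] For fixed $n\ge2$,
\[
\log C_n(p,\kappa)=\frac{qT}2+\Bigl((1-q)\sqrt{\frac{(n-1)q}2}+o(1)\Bigr)\sqrt{T\log T}.
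\]
\item[(iii)] If $p=a/b$ in lowest terms, then $C_1(p,\kappa)=\Theta(\kappa^{p/2}T^{p-1/b})$. If $p$ is irrational, then $C_1(p,\kappa)=\kappa^{p/2}T^{p+o(1)}$.
\end{itemize}
The lower bounds hold on diagonal quadratics. The upper bounds are achieved by gradient descent with positive step-sizes.
\end{theorem}

The limit $K\to\infty$ is needed only for non-quadratic losses. For quadratics, Theorem~\ref{thm:general} gives the estimates (ii) and (iii) for the number of iterations divided by $\log(1/\eps)$, uniformly in $\eps\le1/(2n)$.

\begin{remark}\label{rem:adaptive}
Some restriction like \eqref{eq:alg} is necessary for the exponent to depend on $p$. Suppose that, for every distribution, some $K$-step algorithm succeeds with probability $p$. Apply this to the distribution conditioned on failure, and repeat. This gives $r$ algorithms of which at least one succeeds with probability at least $1-(1-p)^r$. Hence, in a class that may restart and keep the output with the smallest loss, all $p\in(0,1)$ are equivalent up to constant factors.
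\end{remark}

\section{General Bounds for Residual Polynomials}\label{sec:general}

Given a probability measure $\nu$ on $[0,T]^n$, we draw $\theta=(t_1,\dots,t_n)\sim\nu$ and call
\[
\ell(x,\theta)=\frac12\sum_{i=1}^ne^{t_i}\bigl(x_i-e^{-t_i/2}\bigr)^2
\]
the \emph{quadratic problem of $\nu$}. On a quadratic with Hessian $H$ and minimizer $x^*$, induction on \eqref{eq:alg} gives $x^{(K)}-x^*=P(H)(x^{(0)}-x^*)$. Here $P$ is a polynomial of degree at most $K$ that depends only on $h$, and $P(0)=1$. For the problem above, the loss is therefore multiplied by $\frac1n\sum_iP(e^{t_i})^2$. Consequently,
\begin{equation}\label{eq:reduction}
\rho(h,\eps)\le\nu(E^n),\qquad E:=\{t\in[0,T]:|P(e^t)|\le\sqrt{n\eps}\},
\end{equation}
and $E$ is either empty or in $\cE$.

We attach two costs to a set $E\in\cE$. Let $\varphi$ be the $C^1$ solution of $\varphi''=\frac14\mathbf 1_E\,\varphi$ with $\varphi(0)=1$ and $\varphi'(0)=0$. Let $g_1,g_2,\dots$ be the lengths of the gaps between consecutive components of $E$. Put
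\[
\lo(E):=\varphi'(T),\qquad \up(E):=6\,e^{|E|/2}\prod_j15(1+g_j).
\]
The next two lemmas are proved in Appendices~\ref{app:lower} and~\ref{app:upper}. The first shows that a cheap set has small measure and is close to a union of few intervals.

\begin{lemma}\label{lem:lower}
Let $E\in\cE$.
\begin{itemize}
\item[(i)] If $P$ has degree at most $K$, $P(0)=1$, and $|P(e^t)|\le\sigma$ on $E$ for some $\sigma\in(0,1)$, then $K\ge\lo(E)\log(1/\sigma)$.
\item[(ii)] If $|E|\ge1$ and $g\ge32$, then there is a union $E'\subset[0,T]$ of $J\ge1$ intervals such that
\[
|E\setminus E'|\le2J,\qquad|E'\setminus E|\le Jg,\qquad
\log\lo(E)\ge\frac{|E|}2+(J-1)\log\frac g{32}-\log16 .
\]
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:upper}
For every $E\in\cE$ there are $d\le\up(E)$ step-sizes $\alpha_1,\dots,\alpha_d>0$ such that $\prod_{i=1}^d|1-\alpha_ie^t|\le e^{-1}$ for all $t\in E$.
\end{lemma}

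We call these $d$ gradient steps the \emph{cycle} of $E$. A random set $\mathsf E\in\cE$ is a \emph{$p$-cover of cost $c$} if $\up(\mathsf E)\le c$ always, and $\prob\{t_1,\dots,t_n\in\mathsf E\}\ge p$ for all $t_1,\dots,t_n\in[0,T]$.

\begin{theorem}\label{thm:general}
\begin{itemize}
\item[(i)] Let $0<p'<p$, and suppose that $\lo(E)\ge c$ for all $E\in\cE$ with $\nu(E^n)\ge p'$. Then $C_n(p,\kappa)\ge c$. Moreover, on the quadratic problem of $\nu$, every algorithm with $\rho(h,\eps)\ge p'$ for some $\eps<1/n$ has $K\ge\frac c2\log\frac1{n\eps}$.
\item[(ii)] If a $p$-cover of cost $c$ exists, then $C_n(p,\kappa)\le c$. Moreover, on every problem with quadratic losses, at most $c\lceil\frac12\log\frac1\eps\rceil$ gradient steps suffice for $\rho(h,\eps)\ge p$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) The bound on $K$ follows from \eqref{eq:reduction} and Lemma~\ref{lem:lower}(i). If $\gamma$ is attainable with probability $p$, it applies with $\eps=e^{-2\gamma K}$ for all large $K$. Thus $K\ge c(\gamma K-\frac12\log n)$, and $\gamma\le1/c$.

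(ii) Let $x^*_\theta$ be the minimizer and $H_\theta$ the Hessian there. By Fubini's theorem, the cover has a value $E$ for which the event
\[
G:=\{\text{the logarithms of all eigenvalues of $H_\theta$ lie in $E$}\}
\]
has probability at least $p$. Take the cycle of $E$, of length $d\le c$. For a quadratic loss and $\theta\in G$, each cycle multiplies the loss by at most $e^{-2}$. This proves the second claim.

For general losses, fix $\gamma<\gamma'<1/d$. Given $K$, put $m_K:=\lfloor(K-\sqrt K)/d\rfloor$. Perform $K-dm_K\ge\sqrt K$ steps of size $1/\kappa$, followed by $m_K$ cycles. Fix $\theta\in G$. The map $\Phi$ given by one cycle fixes $x_\theta^*$, and its derivative there is $\prod_i(I-\alpha_iH_\theta)$, which has norm at most $e^{-1}$. Hence $\|\Phi(x)-x_\theta^*\|\le e^{-\gamma'd}\|x-x_\theta^*\|$ on some ball around $x_\theta^*$. Each initial step contracts the distance to $x_\theta^*$ by the factor $1-1/\kappa$, so for large $K$ these steps end in that ball. Therefore, for all large $K$,
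\[
\ell(x^{(K)},\theta)\le\kappa\,e^{-2\gamma'dm_K}\ell(x^{(0)},\theta)\le e^{-2\gamma K}\ell(x^{(0)},\theta).
\]
By Fatou's lemma, $\gamma$ is attainable with probability $p$.
\end{proof}

\section{Lower Bounds for the Trade-Off}\label{sec:lower}

\subsection{Log-Uniform Curvatures}
For independent, log-uniformly distributed eigenvalues, the trade-off can be computed exactly.

\begin{proposition}\label{prop:exact}
Consider the quadratic problem of the uniform distribution on $[0,T]^n$, and put $\eps_K:=\cosh^{-2}(K\chi(qT))$. Some $K$-step algorithm has $\rho(h,\eps_K)\ge p$, and none has $\rho(h,\eps)\ge p$ with $\eps<\eps_K/n$. In particular, $\Gamma(p)=\chi(qT)$.
\end{proposition}

\begin{proof}
All eigenvalues lie in $[1,\kappa^q]$ with probability $q^n=p$, and on this event the Chebyshev step-sizes for $[1,\kappa^q]$ reach accuracy $\eps_K$.

Conversely, let $\rho(h,\eps)\ge p$. By \eqref{eq:reduction}, $|E|\ge qT$. Let $Q$ be the Chebyshev polynomial of degree $K$ transplanted to $[1,\kappa^q]$, with $Q(y_i)=(-1)^i$ at its extremal points $1=y_0<\dots<y_K=\kappa^q$. Choose $s_i\in E$ with $|E\cap[0,s_i]|=\log y_i$, and put $\lambda_i:=e^{s_i}$. Then $\lambda_j/\lambda_i\ge y_j/y_i$ for $i<j$, and hence $|1-\lambda_i/\lambda_j|\ge|1-y_i/y_j|$ for all $i\ne j$. Lagrange interpolation at the $\lambda_i$ gives
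\[
1=P(0)\le\sqrt{n\eps}\sum_{i}\prod_{j\ne i}\frac1{|1-\lambda_i/\lambda_j|}
\le\sqrt{n\eps}\sum_{i}\prod_{j\ne i}\frac1{|1-y_i/y_j|}.
\]
The product $\prod_{j\ne i}(1-y_i/y_j)$ has sign $(-1)^i$. So the last sum is the Lagrange formula for $Q(0)=\cosh(K\chi(qT))$, and $\eps\ge\eps_K/n$. To obtain $\Gamma(p)$, apply this bound with $p'<p$, let $K\to\infty$, and then let $p'\uparrow p$.
\end{proof}

Since $\chi(t)\le2/(e^{t/2}-1)$, this proves the lower bound in Theorem~\ref{thm:main}(i).

\begin{example}
The quadratic experiment of \citet{SFO} uses $n=200$ and $p=0.95$. Take these values, $\kappa=10^6$, and log-uniform eigenvalues. Then no choice of coefficients improves the Chebyshev rate by more than $0.2\%$. For $n=1$ and $p=1/2$, in contrast, the complexity drops to order $\kappa^{1/4}$.
\end{example}

\subsection{Repelling Curvatures}
For $n\ge2$ the problem becomes harder if the eigenvalues are kept apart. A single interval then captures all of them less often. A fragmented set avoids this loss, but has to pay for its gaps. The two effects balance at the distance
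\begin{equation}\label{eq:w}
w:=\sqrt{\frac{2qT\log T}{n-1}} .
\end{equation}
The second-order term in Theorem~\ref{thm:main}(ii) equals $\frac12(n-1)(1-q)w+o(w)$.

\begin{proposition}\label{prop:repel}
For $n\ge2$, we have $\log C_n(p,\kappa)\ge\frac12qT+\frac12(n-1)(1-q)w-o(w)$.
\end{proposition}

\begin{proof}
Regard $[0,T]$ as a circle, with distance $\operatorname{dist}$, and put $\delta:=w/T$. Let $U$ be uniform on $[0,T]^n$, let $A_{ij}:=\{\operatorname{dist}(t_i,t_j)<w\}$ for $i<j$, and let $\nu$ be $U$ conditioned on the event that no $A_{ij}$ occurs. For $E\in\cE$ put
\[
\mu:=|E|/T,\qquad D(E):=\bigl|\{(s,t)\in[0,T]^2:s\in E,\ t\notin E,\ \operatorname{dist}(s,t)<w\}\bigr|\le2wT .
\]
The events $A_{ij}$ are pairwise independent and have probability $2\delta$. Moreover,
\[
U(E^n\cap A_{ij})=\mu^{n-2}\bigl(2\delta\mu-D(E)/T^2\bigr).
\]
Apply the Bonferroni inequalities to the numerator and the denominator of the conditional probability. Uniformly in $E$, this gives
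\begin{equation}\label{eq:bonf}
\nu(E^n)\le\mu^n-\binom n2\mu^{n-2}\Bigl(2\delta\mu(1-\mu)-\frac{D(E)}{T^2}\Bigr)+O(\delta^2).
\end{equation}

We use Theorem~\ref{thm:general}(i) with $p'=p-\delta^2$, so let $\nu(E^n)\ge p'$. We may assume that $\log\lo(E)\le qT/2+nw$, as otherwise the required bound holds. By \eqref{eq:bonf}, $|E|\ge qT-O(w)$. Apply Lemma~\ref{lem:lower}(ii) with $g=w/\log T$, for which $\log(g/32)=(\frac12+o(1))\log T$. Its last inequality then shows that
\[
\mu=q+O(\delta)\qquad\text{and}\qquad J\log T=O(w).
\]
Expanding \eqref{eq:bonf} at $\mu=q$ and using $T\delta^2=O(\log T)$, we get
\begin{equation}\label{eq:measure}
\frac{|E|}2\ge\frac{qT}2+\frac{(n-1)(1-q)}2\,w-\frac{n-1}{4qT}D(E)-O(\log T).
\end{equation}

It remains to bound $D(E)$. If $(s,t)$ is counted by $D(E')$, the short arc from $s$ to $t$ leaves an interval of $E'$ that contains $s$ through one of its two endpoints. Each of the $2J$ endpoints accounts for pairs of measure at most $w^2/2$. Thus $D(E')\le Jw^2$, and
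\[
D(E)\le D(E')+2w\,|E\,\triangle\,E'|\le Jw^2+2wJ(g+2)=(1+o(1))Jw^2 .
\]
By \eqref{eq:w}, the term with $D(E)$ in \eqref{eq:measure} is at most $(\frac12+o(1))J\log T$. It is cancelled by the term $(J-1)\log(g/32)$ of Lemma~\ref{lem:lower}(ii), up to an error $o(J\log T)+O(\log T)=o(w)$.
\end{proof}

\subsection{A Single Curvature}
For $n=1$ we add mass on equally spaced short blocks. The spacing is chosen so that an interval of length $pT$ just fails to reach one more block. This is how the arithmetic of $p$ enters.

\begin{proposition}\label{prop:scalar}
For every fixed integer $r\ge1$,
\[
\log C_1(p,\kappa)\ge\tfrac12pT+\bigl(p-1+pr-\lfloor pr\rfloor\bigr)\log T-O(1).
\]
\end{proposition}

\begin{proof}
Put $L:=\log T$ and $\Delta:=(T-2L)/r$. Let $B$ be the union of the blocks $[i\Delta,i\Delta+2L]$, $i=0,\dots,r$, which are disjoint for large $T$. Let $\nu$ have density $(1+\mathbf 1_B)/Z$, where $Z=T+2(r+1)L$. We use Theorem~\ref{thm:general}(i) with $p'=p-1/Z$. If $\nu(E)\ge p'$, then
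\begin{equation}\label{eq:mass}
|E|+|E\cap B|\ge pT+2p(r+1)L-1 .
\end{equation}
In particular, $|E|\ge pT-2(r+1)L$ for large $T$. We may assume that $\log\lo(E)\le pT/2+L$.

Fix $\eta>0$ with $(p+(r+3)\eta)r<\lfloor pr\rfloor+1$, and apply Lemma~\ref{lem:lower}(ii) with $g=\eta T$. It gives
\[
|E|\le pT+O(L)\qquad\text{and}\qquad(J-1)\log(\eta T/32)\le(r+2)L+\log16 .
\]
Hence $J\le r+3$ for large $T$, and $|E'|\le(p+(r+3)\eta+o(1))T$.

An interval of length $l$ meets at most $1+(l+2L)/\Delta$ blocks. So the number of blocks that meet $E'$ is at most $J+(|E'|+2JL)/\Delta$, which is smaller than $J+\lfloor pr\rfloor+1$ for large $T$. Being an integer, it is at most $J+\lfloor pr\rfloor$. Thus $|E\cap B|\le2L(J+\lfloor pr\rfloor)+2J$. Together with \eqref{eq:mass} and Lemma~\ref{lem:lower}(ii), this yields
\[
\log\lo(E)\ge\tfrac12pT+\bigl(p(r+1)-J-\lfloor pr\rfloor\bigr)L+(J-1)L-O(1),
\]
which is the claimed bound.
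\end{proof}

If $p=a/b$ in lowest terms, choose $r$ with $ar\equiv-1\pmod b$. Then $pr-\lfloor pr\rfloor=1-1/b$. If $p$ is irrational, $pr-\lfloor pr\rfloor$ comes arbitrarily close to $1$. This proves the lower bounds in Theorem~\ref{thm:main}(iii).

\section{Attaining the Trade-Off}\label{sec:upper}

\subsection{Constructing the Priors}
By Theorem~\ref{thm:general}(ii), it suffices to construct cheap $p$-covers. The following three constructions complete the proof of Theorem~\ref{thm:main}.

\begin{proof}[Proof of the upper bound in (i)]
Regard $[0,T]$ as a circle and remove a uniformly placed open arc of length $g=(1-p)T/n$. By a union bound, any $n$ points survive with probability at least $p$. The remainder has measure $T-g$ and at most one gap in $[0,T]$, of length $g$. Its cost is thus at most $90(1+g)e^{(T-g)/2}$.

If $n=o(T)$, then $g\to\infty$ and this is $o(\sqrt\kappa)$. Conversely, $q\ge1-\log(1/p)/n$. So the lower bound in (i) has order $\sqrt\kappa$ along every sequence on which $T/n$ is bounded.
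\end{proof}

\begin{proof}[Proof of the upper bound in (ii)]
Divide $[0,T]$ into $M:=\lceil T/w\rceil$ equal cells, and put
\[
y:=qM+\tfrac12(n-1)(1-q)+M^{-1/2},\qquad m:=\lfloor y\rfloor,\qquad\beta:=y-m .
\]
Order the cells uniformly at random. Let $\mathsf E$ consist of the first $m$ cells and of a uniformly placed arc of relative length $\beta$ in the next cell, which we regard as a circle. Then $|\mathsf E|=yT/M$.

Write $(x)_n:=x(x-1)\cdots(x-n+1)$. If $n$ points lie in $n$ different cells, they are all covered with probability at least
\[
\frac{(m)_n+n\beta\,(m)_{n-1}}{(M)_n}=\frac{(1-\beta)(m)_n+\beta\,(m+1)_n}{(M)_n}\ge\frac{(y)_n}{(M)_n},
\]
because $x\mapsto(x)_n$ is convex for $x\ge n-1$. By the choice of $y$,
\[
\frac{(y)_n}{(M)_n}=\prod_{i=0}^{n-1}\Bigl(q+\frac{y-qM-(1-q)i}{M-i}\Bigr)=p+nq^{n-1}M^{-3/2}+O(M^{-2}).
\]
If the points lie in fewer cells, the probability is at least $(m)_{n-1}/(M)_{n-1}=q^{n-1}+o(1)$, which is larger still.

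Next we count components. Suppose first that the cells are selected independently with probability $m/M$. The number of maximal runs of selected cells has mean $q(1-q)M+O(1)$, and it changes by at most one when a single cell is switched. By the bounded differences inequality \citep{McD}, it exceeds its mean by $M^{2/3}$ with probability at most $\exp(-2M^{1/3})$. Exactly $m$ cells are selected with probability at least $1/(M+1)$, because $m$ is the mode. Conditioning on this event gives our selection, and the extra arc adds at most two components. Hence $\mathsf E$ has at most $J_0=(1+o(1))q(1-q)M$ components, except with probability $(M+1)\exp(-2M^{1/3})=o(M^{-3/2})$.

In the exceptional case, replace $\mathsf E$ by $[0,yT/M]$. For large $T$, the result is a $p$-cover. Its gaps have total length at most $T$, so concavity of the logarithm gives
\begin{align*}
\log\up(\mathsf E)&\le\log6+\frac{yT}{2M}+J_0\log\bigl(15(1+T/J_0)\bigr)\\
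&=\frac{qT}2+\frac{(n-1)(1-q)}4\,w+\frac{q(1-q)T\log T}{2w}+o(w).
\end{align*}
By \eqref{eq:w}, the second and third terms are equal. The bound thus matches Proposition~\ref{prop:repel}.
\end{proof}

\begin{proof}[Proof of the upper bound in (iii)]
Put $L:=\log T$, and let $T\ge1$ be so large that $p(T+2L)<T$ and $pT>2L$. Take any positive integers $a,b$ with $a/b\ge p$ and $(a/b)(T+2L)<T$. Place $a$ copies of $[0,T]$ on a line, separated by spacers of length $2L$. Cut the resulting segment into $b$ closed pieces of equal length
\[
l=\frac{aT+2(a-1)L}{b}<T .
\]
Choose a piece uniformly at random. Let $\mathsf E\subset[0,T]$ consist of the points that have a copy in this piece. The $a$ copies of any point lie in different pieces, so $\mathsf E$ contains the point with probability at least $a/b\ge p$.

A piece meets one or two copies of $[0,T]$. In the first case, $\up(\mathsf E)\le6e^{l/2}$. In the second case it contains a whole spacer, so $|\mathsf E|=l-2L$ and $\up(\mathsf E)\le90(1+T)e^{l/2-L}\le180e^{l/2}$. Therefore
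\[
C_1(p,\kappa)\le180\,\kappa^{a/(2b)}\,T^{(a-1)/b}.
\]
For rational $p$, take $a/b=p$ in lowest terms. For irrational $p$, keep $\kappa$ fixed and let $a/b\downarrow p$. This gives $C_1(p,\kappa)\le180\,\kappa^{p/2}T^p$.
\end{proof}

\subsection{Learning Procedure}
A cover induces a prior over algorithms: draw $\mathsf E$ and repeat its cycle $\lceil\frac12\log\frac1\eps\rceil$ times. Like \citet{SFO}, we sample finitely many candidates and let the data choose among them.

\begin{corollary}\label{cor:learn}
Consider a problem with quadratic losses, a $p$-cover of cost $c$, and $\eta\in(0,p)$, $\delta\in(0,1)$. Draw $R=\lceil\eta^{-1}\log(2/\delta)\rceil$ algorithms independently from the prior. Select one that reaches accuracy $\eps$ most often on $N\ge\log(4R/\delta)/(2\eta^2)$ independent instances. It uses at most $c\lceil\frac12\log\frac1\eps\rceil$ steps and, with probability at least $1-\delta$, satisfies $\rho(h,\eps)\ge p-3\eta$.
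\end{corollary}

\begin{proof}
By Fubini's theorem, the prior mean of $\rho(h,\eps)\in[0,1]$ is at least $p$. So $\rho(h,\eps)\ge p-\eta$ has prior probability at least $\eta$, and with probability at least $1-\delta/2$ it holds for some candidate. By Hoeffding's inequality, with probability at least $1-\delta/2$ all $R$ empirical frequencies are within $\eta$ of their means. The claim holds on the intersection of these events.
\end{proof}

\section{Discussion and Limitations}
We have determined the speed that a relaxed success probability guarantees by itself. In high dimension this is at most a constant factor. Larger gains, such as those observed by \citet{SFO}, must therefore come from the particular distribution or from updates outside the class \eqref{eq:alg}. Our upper bounds use only the number of distinct eigenvalues at the minimizer, so they persist in any dimension if this number is at most $n$.

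Four limitations remain. First, the lower bounds concern scalar coefficients that do not depend on the instance. They do not cover learned preconditioners or neural update rules, and Remark~\ref{rem:adaptive} shows that fully adaptive classes behave differently. Second, for non-quadratic losses, the horizon from which the upper bounds take effect depends on the distribution. Third, the cycles use long steps and are analysed in exact arithmetic. Fourth, the $o(1)$ terms in Theorem~\ref{thm:main} are not determined, and for moderate $\kappa$ the explicit bounds of part (i) are more informative.

\appendix

\section{Proof of Lemma~\ref{lem:lower}}\label{app:lower}

\begin{proof}
(i) Define $u(t,\omega):=\max\{0,\log(|P(e^{t+i\omega})|/\sigma)\}$. Write $\langle\cdot\rangle$ for the average over $\omega\in[0,2\pi]$, and put $\psi(t):=\langle u^2\rangle^{1/2}$. By Jensen's formula and $P(0)=1$, we have $\psi\ge\langle u\rangle\ge\log(1/\sigma)>0$.

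The function $u$ vanishes near the zeros of $P$, and elsewhere it is the positive part of a harmonic function. Hence $u$ and $\nabla(u^2)$ are locally Lipschitz, and the Laplacian of $u^2$ equals $2(u_t^2+u_\omega^2)$ almost everywhere. Averaging over $\omega$ removes the term $\partial_\omega^2(u^2)$, by periodicity. So for almost every $t$,
\[
\psi\psi''+(\psi')^2=\langle u_t^2\rangle+\langle u_\omega^2\rangle .
\]
Since $\psi\psi'=\langle uu_t\rangle$, the Cauchy--Schwarz inequality gives $(\psi')^2\le\langle u_t^2\rangle$. For $t\in E$ we have $u(t,0)=u(t,2\pi)=0$, so Wirtinger's inequality gives $\langle u_\omega^2\rangle\ge\frac14\psi^2$. Altogether,
\[
\psi''\ge\tfrac14\mathbf 1_E\,\psi\qquad\text{almost everywhere on }\R .
\]
In particular, $\psi$ is convex. It is bounded as $t\to-\infty$ and at most $Kt+O(1)$ as $t\to\infty$, so $0\le\psi'\le K$.

The Wronskian $W:=\psi'\varphi-\psi\varphi'$ satisfies $W(0)\ge0$ and $W'\ge0$ on $[0,T]$. Thus $W\ge0$, and $\psi/\varphi$ is non-decreasing. It follows that
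\[
K\ge\psi'(T)\ge\frac{\psi(T)}{\varphi(T)}\varphi'(T)\ge\psi(0)\,\lo(E)\ge\lo(E)\log(1/\sigma).
\]

(ii) Put $y:=2\varphi'$, so that $\varphi'=y/2$ and $y'=\mathbf 1_E\varphi/2$. Both $\varphi$ and $y$ are non-negative. For $s\le t$ let $m(s,t):=|E\cap[s,t]|$. Variation of constants gives
\[
\begin{pmatrix}\varphi(t)\\y(t)\end{pmatrix}
=S(m(s,t))\begin{pmatrix}\varphi(s)\\y(s)\end{pmatrix}
+\int_{[s,t]\setminus E}S(m(r,t))\begin{pmatrix}y(r)/2\\0\end{pmatrix}dr,
\qquad
S(l):=\begin{pmatrix}\cosh\frac l2&\sinh\frac l2\\[2pt]\sinh\frac l2&\cosh\frac l2\end{pmatrix},
\]
where all terms are non-negative. Normalize by $\tilde\varphi(t):=e^{-m(0,t)/2}\varphi(t)$ and $\tilde y(t):=e^{-m(0,t)/2}y(t)$. We have $\cosh\frac l2\ge\frac12e^{l/2}$ for $l\ge0$, and $\sinh\frac l2\ge\frac14e^{l/2}$ for $l\ge1$. The second row therefore gives
\begin{equation}\label{eq:y}
\tilde y(t)\ge\tfrac12\tilde y(s),\qquad\text{and}\qquad\tilde y(t)\ge\tfrac14\tilde\varphi(s)\quad\text{if }m(s,t)\ge1 .
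\end{equation}
The integral in the first row, combined with \eqref{eq:y}, gives
\begin{equation}\label{eq:phi}
\tilde\varphi(t)\ge\frac14\int_{[s,t]\setminus E}\tilde y(r)\,dr\ge\frac{|[s,t]\setminus E|}8\,\tilde y(s).
\end{equation}

Now scan $[0,T]$ from $t_0:=0$. Let $s_j$ be the first time with $m(t_{j-1},s_j)=1$, and stop if there is none. Let $t_j$ be the first time in $[s_j,T]$ with $|[s_j,t_j]\setminus E|=g$, or $t_j:=T$ if there is none. Since $1\le|E|<\infty$, this defines $J\ge1$ intervals $[s_j,t_j]$. Their union $E'$ satisfies $|E\setminus E'|\le J+1\le2J$ and $|E'\setminus E|\le Jg$. By \eqref{eq:y} and \eqref{eq:phi},
\[
\tilde y(s_1)\ge\tfrac14,\qquad
\tilde y(s_{j+1})\ge\tfrac14\tilde\varphi(t_j)\ge\tfrac g{32}\tilde y(s_j)\quad(j<J),\qquad
\tilde y(T)\ge\tfrac12\tilde y(s_J).
\]
The claim follows, because $\lo(E)=\frac12e^{|E|/2}\tilde y(T)$.
\end{proof}

\section{Proof of Lemma~\ref{lem:upper}}\label{app:upper}

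\begin{proof}
As in the classical bounds for clustered spectra, we use one factor per component, and each factor compensates for the growth of the previous ones. For an integer $M\ge2$ consider the Fej\'er polynomial
\[
F_M(x):=\frac{1-\mathsf T_M(1-2x)}{2M^2x}=\prod_{i=1}^{M-1}\Bigl(1-\frac x{\sin^2(\pi i/M)}\Bigr),
\qquad F_M(\sin^2\omega)=\frac{\sin^2(M\omega)}{M^2\sin^2\omega}.
\]
On $(0,1]$ we have $0\le F_M(x)\le\min\{1,1/(M^2x)\}$. For $x\ge1$ we have $|F_M(x)|\le(4x)^M$, because $|\mathsf T_M(z)|\le|2z|^M$ for real $|z|\ge1$.

Let $[a_j,b_j]$, $j=1,\dots,J$, be the components of $E$ in increasing order. Put $l_j:=b_j-a_j$, and recall that $g_j=a_{j+1}-b_j$. Define the integers
\[
M_j:=\lceil e^{(1+l_j)/2}\rceil,\qquad k_1:=1,\qquad d_j:=k_jM_j,\qquad k_{j+1}:=d_j\lceil4+2g_j\rceil ,
\]
and let $P(\lambda):=\prod_jF_{M_j}(e^{-b_j}\lambda)^{k_j}$. Then $P(0)=1$, and all roots of $P$ are positive. Their reciprocals are the step-sizes.

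Put $R_j:=\sum_{i<j}d_i(2+a_j-b_i)$, so that $\sum_{i<j}d_i\le R_j/2$. We claim that $k_j\ge R_j+1$. This holds for $j=1$. If it holds for $j$, then $M_j\ge1+l_j/2$ gives
\begin{align*}
R_{j+1}&=R_j+(l_j+g_j)\sum_{i<j}d_i+d_j(2+g_j)\\
&\le k_j\Bigl(1+\frac{l_j+g_j}2\Bigr)+d_j(2+g_j)\le d_j(3+2g_j)\le k_{j+1}-1 .
\end{align*}

Let $t\in[a_j,b_j]$ and $\lambda=e^t$. The factors of $P(\lambda)$ with index $i>j$ have modulus at most $1$. The factor with index $j$ is at most $e^{-k_j(1+t-a_j)}$. A factor with index $i<j$ has modulus at most $e^{d_i(2+t-b_i)}$. Hence
\[
\log|P(e^t)|\le-k_j+R_j-(t-a_j)\Bigl(k_j-\sum_{i<j}d_i\Bigr)\le-1 .
\]
Finally, $M_j\le3e^{l_j/2}$. So $d_1\le3e^{l_1/2}$ and $2d_j\le d_{j+1}\le15(1+g_j)e^{l_{j+1}/2}d_j$. The degree of $P$ is therefore at most $\sum_jd_j\le2d_J\le\up(E)$.
\end{proof}

\end{document}
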